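\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Simplifying provable adversarial bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The dual network theorem of Wong, Schmidt, Metzen and Kolter turns bounds on
individual layers into a robustness certificate for a whole network, with
arbitrary nonlinearities and skip connections. Bounds of this kind are usually
derived by dualizing an optimization problem, or by carrying an invariant
backwards through the network. In this paper, we prove the theorem in full by a
single sum: when the inequalities assumed of the layers are evaluated on one
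forward pass and added, every hidden activation cancels. The proof is one
displayed calculation followed by the definition of the dual norm. It uses no
Lagrangian, auxiliary variables, optimality conditions or induction. The same
calculation expresses the gap in the bound exactly, and one further inequality
gives the dual layers for linear, residual, ReLU and hardtanh operations.
\end{abstract}

\section{Introduction}

A provable defense against adversarial examples rests on a lower bound for the
margin of a classifier that holds over every allowed perturbation of the input.
\citet{wong2018scaling} showed that such a bound can be assembled in a
\emph{modular} way. Each layer of the network is assigned a dual layer, the dual
layers are run from the output to the input, and the resulting vectors determine
a certificate. Their main theorem (Theorem 1 of that paper) states that this
certificate is valid for any layer functions and any pattern of skip
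connections. Skip connections are what complicate its proof: they couple the
constraints of the adversarial problem, and a separate lemma is needed to
dualize those constraints jointly.

In this paper, we give a proof in which the coupling causes no work. Fix a
forward pass $z_1,\dots,z_k$ and the dual vectors $\nu_1,\dots,\nu_k$. If
$f_{ji}$ is the map from layer $i$ to layer $j$, label that connection with the
number $\nu_j^Tf_{ji}(z_i)$. The labels \emph{entering} layer $j$ add up to
$\nu_j^Tz_j$, by the definition of the network. The labels \emph{leaving} layer
$i$ add up to at most $\nu_i^Tz_i+h_i$, where $h_i$ is the cost of its dual
layer; this is the hypothesis of the theorem. Every connection enters one layer
and leaves one, however many layers it skips. Comparing the two totals therefore
gives $\nu_k^Tz_k\le\nu_1^Tz_1+\sum_ih_i$, and bounding $\nu_1^Tz_1$ on the
input ball gives the theorem.

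\section{Background and related work}

The arguments closest to ours come from three lines of work. First, there are
derivations by Lagrangian duality. \citet{wong2018provable} obtain a dual
network from a linear programming relaxation of a feedforward ReLU network, and
\citet{dvijotham2018dual} dualize the nonconvex problem for general activations.
\citet{wong2018scaling} add skip connections and prove the theorem considered
here. Later, \citet{salman2019convex} related these duals to one another, and
\citet{berrada2021make} replaced linear multipliers by arbitrary functions of
the activations. In each case soundness is obtained by constructing a dual
problem and appealing to weak duality.

Second, there are derivations by back-substitution, which replace each
nonlinearity in turn by linear bounds \citep{weng2018towards,zhang2018efficient}.
\citet{xu2020automatic} prove this sound on general computational graphs, and
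theirs is the closest duality-free result that we know. It remains the standard
reference: the recent tutorial of \citet{li2026bridging} points to it for the
proof. The formalization of bound propagation by \citet{george2026torchlean}
likewise proceeds node by node, by induction over a topological order. From this
line of work we borrow the enclosure of a ReLU between two parallel lines
\citep{weng2018towards,singh2018fast}, whose agreement with the dual network is
explained by \citet{salman2019convex}.

Third, the device that we use is classical. Evaluating inequalities at a
feasible point and adding them is how weak duality itself is proved
\citep[Chapter 5]{boyd2004convex}. Bounding a multistage problem through
functions of the state that telescope along a trajectory is the idea behind the
sufficient conditions of \citet{krotov1967sufficient} in optimal control. Our
argument is of this type, with the linear functions $z\mapsto\nu_i^Tz$ and a
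graph in place of a chain.

\paragraph{Contributions}
The theorem is due to \citet{wong2018scaling}, and we claim no new principle of
duality. Our contribution is a direct proof, which shows that one regrouping of
a double sum, a step also present inside their Lagrangian, is enough by itself.
We have not seen the theorem proved this way. The proof 1) covers the full
statement and relies on no other result; 2) allows the pre-activation bounds
that are needed to apply it to ReLU networks; and 3) identifies the gap in the
bound exactly. The random projections and cascades of \citet{wong2018scaling}
concern how the bound is estimated and used, and we do not revisit them.

\section{Simplifying the dual network bound}

\subsection{Bounds for general networks via a telescoping sum}

This section states the theorem and the consequences of our proof. All proofs
are in the appendices.

\paragraph{The adversarial problem}
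A network with $k\ge2$ layers is given by arbitrary functions
$f_{ji}:\mathbb R^{n_i}\to\mathbb R^{n_j}$, for $i<j$, through the equations
\begin{equation}
\label{eq:network}
z_j=\sum_{i=1}^{j-1}f_{ji}(z_i),\qquad j=2,\dots,k.
\end{equation}
An absent connection is the zero function. Fix an input $x$, a radius
$\epsilon\ge0$, and any norm $\|\cdot\|$, with dual norm
$\|\nu\|_*=\sup_{\|\Delta\|\le1}\nu^T\Delta$. We call
$z_{1:k}=(z_1,\dots,z_k)$ a \emph{feasible pass} if it satisfies
Equation~\ref{eq:network} and $\|z_1-x\|\le\epsilon$. The adversarial problem is
to minimize $c^Tz_k$ over feasible passes. For a targeted attack
$c=e_{y^\star}-e_{y^{\mathrm{targ}}}$, but here $c$ may be any vector.

\paragraph{Dual layers and dual networks}
For each $i<k$, let $Z_i\subseteq\mathbb R^{n_i}$ be a set that contains $z_i$
for every feasible pass. The whole space is always an allowed choice.

\begin{definition}
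\label{def:layer}
Functions $g_{ij}:\mathbb R^{n_j}\to\mathbb R^{n_i}$, for $j>i$, and $h_i$ form
a \emph{dual layer} for layer $i$ if, whenever
$\nu_i=\sum_{j=i+1}^kg_{ij}(\nu_j)$,
\begin{equation}
\label{eq:layer}
\sum_{j=i+1}^k\nu_j^Tf_{ji}(z)-\nu_i^Tz\;\le\;h_i(\nu_{i:k})
\qquad\text{for all }z\in Z_i.
\end{equation}
\end{definition}

\citet{wong2018scaling} write $\chi_i^*(-\nu_i,\nu_{i+1:k})$ for the supremum of
the left side over all $z$. Thus for $Z_i=\mathbb R^{n_i}$,
Definition~\ref{def:layer} is exactly their hypothesis
$\chi_i^*(-\nu_i,\nu_{i+1:k})\le h_i(\nu_{i:k})$, and the following is exactly
their theorem.\footnote{Their Equation 8 prints the recursion with the second
index of $g_{ij}$ shifted by one. We follow the indexing of their hypothesis
(Equation 6) and of their proof.}

\begin{theorem}[\citealp{wong2018scaling}]
\label{thm:main}
Given dual layers for $i=1,\dots,k-1$, run the dual network
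\begin{equation}
\label{eq:dual}
\nu_k=-c,\qquad \nu_i=\sum_{j=i+1}^kg_{ij}(\nu_j),\qquad i=k-1,\dots,1.
\end{equation}
Then every feasible pass satisfies
\begin{equation}
\label{eq:bound}
c^Tz_k\;\ge\;J(x,\nu_{1:k})
:=-\nu_1^Tx-\epsilon\|\nu_1\|_*-\sum_{i=1}^{k-1}h_i(\nu_{i:k}).
\end{equation}
In other words, $J$ is a lower bound for the adversarial problem.
\end{theorem}

The proof, in Appendix~\ref{app:main}, sets $z=z_i$ in Equation~\ref{eq:layer}
and sums over $i$. It assumes no convexity, continuity or linearity of any of
the functions, and no optimum has to be attained.

The sets $Z_i$ make explicit a restriction that \citet{wong2018scaling} use when
they apply the theorem. For example, take a scalar ReLU with input in $[-1,1]$,
and dual values $\nu_{i+1}=1$ and $\nu_i=1/2$. The left side of
Equation~\ref{eq:layer} is then $|z|/2$, which is at most $1/2$ on $[-1,1]$ but
unbounded on $\mathbb R$.

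\paragraph{The gap in the bound}
Since the proof only adds inequalities, what it loses is the sum of their
slacks. We verify this in Appendix~\ref{app:gap}.

\begin{corollary}
\label{cor:gap}
In Theorem~\ref{thm:main}, suppose that $J$ is finite. For a feasible pass, let
$s_i\ge0$ be the right side minus the left side of Equation~\ref{eq:layer} at
$z=z_i$, and let $s_0=\epsilon\|\nu_1\|_*-\nu_1^T(z_1-x)\ge0$. Then
\begin{equation}
c^Tz_k-J(x,\nu_{1:k})=s_0+s_1+\dots+s_{k-1}.
\end{equation}
In particular, the pass attains the bound if and only if $z_1$ maximizes
$\nu_1^Tz$ over the ball and Equation~\ref{eq:layer} is tight at every $z_i$.
\end{corollary}

\subsection{Dual layers via bounded linearization error}

Theorem~\ref{thm:main} takes the dual layers as given, so its proof does not
depend on this section. For completeness, we show that the standard dual layers
also need no conjugate calculations: it suffices to know how far each operation
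is from a linear map. Below, $[v]_+=\max(v,0)$ and inequalities between vectors
are taken elementwise. The proofs are in Appendix~\ref{app:layers}.

\begin{lemma}
\label{lem:error}
Fix $i$. Suppose that for each $j>i$ there are a matrix $A_j$ and vectors
$p_j,q_j$ with $p_j\le f_{ji}(z)-A_jz\le q_j$ for all $z\in Z_i$. Then a dual
layer is given by
\begin{equation}
g_{ij}(\nu_j)=A_j^T\nu_j,\qquad
h_i(\nu_{i:k})=\sum_{j=i+1}^k\left(q_j^T[\nu_j]_+-p_j^T[-\nu_j]_+\right).
\end{equation}
\end{lemma}

The next two corollaries recover Corollaries 1 and 2 of
\citet{wong2018scaling}.

\begin{corollary}
\label{cor:linear}
If $f_{ji}(z)=W_jz+b_j$ for all $j>i$, then $g_{ij}(\nu_j)=W_j^T\nu_j$ and
$h_i=\sum_{j>i}b_j^T\nu_j$ form a dual layer.
\end{corollary}

\begin{corollary}
\label{cor:relu}
Suppose that the only connection leaving layer $i$ is $f_{i+1,i}(z)=[z]_+$, and
that $Z_i=\{z:\ell\le z\le u\}$. Let $\mathcal I=\{m:\ell_m<0<u_m\}$. Let $D$ be
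diagonal, with $D_{mm}=u_m/(u_m-\ell_m)$ if $m\in\mathcal I$, $D_{mm}=0$ if
$u_m\le0$, and $D_{mm}=1$ otherwise. Then a dual layer is given by
\begin{equation}
\nu_i=D\nu_{i+1},\qquad h_i=-\sum_{m\in\mathcal I}\ell_m[\nu_{i,m}]_+.
\end{equation}
\end{corollary}

\section{Comparison with earlier proofs}

\paragraph{Proofs by duality}
The original proof \citep[Lemma 1 and Appendix A]{wong2018scaling} encodes the
constraints by indicator functions and makes a second copy of every activation.
It introduces two families of multipliers, regroups the Lagrangian, removes one
family by stationarity, and minimizes layer by layer. It then forms a max--min
problem and eliminates the input and the output. Of these steps we keep the
regrouping and the bound on the input.

A more economical Lagrangian proof, in the manner of \citet{dvijotham2018dual},
avoids the copies. It still defines a dual function, invokes weak duality,
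separates the minimization, and solves the subproblems at the two ends. Our
inequality is an instance of weak duality too, but checking it directly takes
less work than setting up that framework. The reason is that the theorem
already supplies the dual vectors and the bounds $h_i$, so nothing remains to be
optimized.

\paragraph{Proofs by back-substitution}
\citet{xu2020automatic} maintain a linear bound during a traversal of the graph,
and show that only input terms remain when it ends. Their local inequalities
concern the connections entering a node, whereas Equation~\ref{eq:layer} treats
jointly those leaving it. Adapted to Theorem~\ref{thm:main}, and with the
traversal replaced by the given order of the layers, the method becomes a
downward induction on $m=k,\dots,2$ with the invariant
\[
-c^Tz_k\;\le\;\sum_{i<m\le j}\nu_j^Tf_{ji}(z_i)+\sum_{i=m}^{k-1}h_i(\nu_{i:k}),
\]
followed by a last step at the input. The invariant records the connections
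that cross each cut of the network. Adding all of the inequalities at once
removes both the invariant and the induction.

\section{Conclusion}

We have shown that the dual network bound is the sum of the inequalities that
define its layers, together with one inequality for the input. Skip connections
need no separate treatment, because each connection is counted once where it
starts and once where it ends. The bound itself is unchanged, and so is the
difficulty of tightening it. Corollary~\ref{cor:gap} locates that difficulty:
even if every dual layer is tight somewhere, there may be no single input that
makes them tight together.

\appendix

\section{Lower bounds by summation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Take a feasible pass. Set $z=z_i$ in Equation~\ref{eq:layer} and sum over $i$:
\begin{equation}
\label{eq:sum}
\begin{aligned}
\sum_{i=1}^{k-1}h_i(\nu_{i:k})
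&\ge\sum_{1\le i<j\le k}\nu_j^Tf_{ji}(z_i)-\sum_{i=1}^{k-1}\nu_i^Tz_i\\
&=\sum_{j=2}^{k}\nu_j^Tz_j-\sum_{i=1}^{k-1}\nu_i^Tz_i
\;=\;-c^Tz_k-\nu_1^Tz_1.
\end{aligned}
\end{equation}
The first equality is Equation~\ref{eq:network}, and the second uses $\nu_k=-c$.
Since $\|z_1-x\|\le\epsilon$, we have
$\nu_1^Tz_1\le\nu_1^Tx+\epsilon\|\nu_1\|_*$, and so
$c^Tz_k\ge J(x,\nu_{1:k})$. \qed

\paragraph{Other input constraints}
The ball appears only in the last sentence. For any other nonempty input set
$\mathcal B$, the same proof gives the theorem with
$\sup_{z\in\mathcal B}\nu_1^Tz$, or any upper bound on it, in place of
$\nu_1^Tx+\epsilon\|\nu_1\|_*$.

\subsection{Proof of Corollary~\ref{cor:gap}}
\label{app:gap}

The inequality in Equation~\ref{eq:sum} has slack $s_1+\dots+s_{k-1}$, so this
sum equals $\sum_ih_i(\nu_{i:k})+c^Tz_k+\nu_1^Tz_1$. Adding $s_0$ gives
$c^Tz_k-J$. A sum of nonnegative terms vanishes exactly when each term does.
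\qed

\section{Dual layers}
\label{app:layers}

\subsection{Proof of Lemma~\ref{lem:error}}

If $\nu_i=\sum_{j>i}A_j^T\nu_j$, the left side of Equation~\ref{eq:layer} is
$\sum_{j>i}\nu_j^Tr_j$, where $r_j=f_{ji}(z)-A_jz$. Since $p_j\le r_j\le q_j$,
\[
\nu_j^Tr_j=[\nu_j]_+^Tr_j-[-\nu_j]_+^Tr_j\le q_j^T[\nu_j]_+-p_j^T[-\nu_j]_+.
\]
Summing over $j$ gives Equation~\ref{eq:layer}. \qed

\subsection{Linear operators and residual connections}

For Corollary~\ref{cor:linear}, apply Lemma~\ref{lem:error} with $A_j=W_j$ and
$p_j=q_j=b_j$. \qed

This includes an identity skip connection ($W_j=I$, $b_j=0$), and batch
normalization with fixed statistics, which is an affine map.

\subsection{ReLU activations}

For Corollary~\ref{cor:relu}, fix a coordinate $m$, write $d=D_{mm}$, and
consider $r(t)=[t]_+-dt$ on $[\ell_m,u_m]$. If $m\notin\mathcal I$, then $r$
vanishes on this interval. If $m\in\mathcal I$, then $r$ is linear on each side
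of the origin, with $r(0)=0$ and $r(\ell_m)=r(u_m)=-d\ell_m>0$. Hence
$0\le r\le-d\ell_m$. Lemma~\ref{lem:error}, with $A_{i+1}=D$ and zero data for
the absent connections, gives $\nu_i=D\nu_{i+1}$ and
\[
h_i=-\sum_{m\in\mathcal I}D_{mm}\ell_m[\nu_{i+1,m}]_+
=-\sum_{m\in\mathcal I}\ell_m[\nu_{i,m}]_+,
\]
where the last step uses $D_{mm}\ge0$. \qed

\subsection{Hardtanh}

Let $\sigma(t)=\max(-1,\min(t,1))$ on an interval $[\ell,u]$, and choose any
slope $d$. The function $\sigma(t)-dt$ is continuous and piecewise linear, so
its minimum and maximum occur among $\ell$, $u$, and those of $\pm1$ that lie in
the interval. Using these two values as the entries of $p_{i+1}$ and $q_{i+1}$
in Lemma~\ref{lem:error}, coordinate by coordinate, gives a linear dual layer
for all $\ell\le u$.

\end{document}
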